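\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\vA}{\mathbf A}\newcommand{\vB}{\mathbf B}\newcommand{\vH}{\mathbf H}
\newcommand{\vI}{\mathbf I}\newcommand{\vP}{\mathbf P}\newcommand{\vU}{\mathbf U}
\newcommand{\vW}{\mathbf W}
\newcommand{\cA}{\mathcal A}\newcommand{\cC}{\mathcal C}\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\Diag}{Diag}\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\Err}{Err}
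\newcommand{\algobox}[1]{\begin{center}\fbox{\parbox{.95\textwidth}{#1}}\end{center}}

\title{Spectral Clustering for Multiple Sparse Networks\\ under Unknown Dependence Between Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks recorded repeatedly on the same nodes are seldom independent. We study the recovery of common communities when each of $T$ networks is a stochastic block model, but the $T$ observations of a node pair have an unknown joint law, which may differ from pair to pair. The dependence enters only through a factor $\tau$ by which it inflates variances. We give a polynomial-time method, not requiring $\tau$, whose misclassification rate is exponentially small, with a Chernoff--Hellinger divergence divided by $\tau$ as the exponent. For the class of models of Bhattacharyya and Chatterjee, their bound of order $(Tn\alpha)^{-1/2}$ for independent layers becomes $\exp\{-(1-o(1))(T/\tau)n_{\min}\alpha(1-\sqrt{1-\lambda})^2\}$. A lower bound for integer $\tau$ matches the constant in the exponent. So the worst dependence is plain repetition of layers, and pairwise uncorrelated layers are as informative as independent ones. We also show that spectral clustering of the trimmed sum can be inconsistent for pairwise independent layers.
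\end{abstract}

\section{Introduction}
Many network data sets consist of several graphs, or \emph{layers}, on one set of nodes. Daily contact records and repeated brain scans are examples. A basic task is to find the communities that the layers share. A single layer is often too sparse for this, so the layers must be pooled. The standard model for one layer is the stochastic block model \cite{HLL}, and the standard method is spectral clustering \cite{McS,LR}.

Bhattacharyya and Chatterjee \cite{BC18} analyzed spectral clustering of the trimmed sum of $T$ \emph{independent} layers with $n$ nodes and $K$ communities. Let $\alpha$ be the largest edge probability, let all eigenvalues of all connectivity matrices be at least $\alpha\lambda$, and let $n_{\min}$ be the smallest community size. Their main theorem says that if $Tn\alpha\ge C(K/\lambda)^5$, then the proportions $f_a$ of misclassified nodes in the communities satisfy
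\begin{equation}\label{old}
\sum_{a}f_a\lesssim K\Big(\frac{n}{n_{\min}\lambda}\Big)^2(Tn\alpha)^{-1/2}
\end{equation}
with high probability, up to terms exponentially small in $Tn\alpha$.

Under independence, much more is now known. For one network the optimal error is exponentially small \cite{ZZ,AS}, and it is attained by refining an initial clustering \cite{GMZZ,DHLSS}. Exponential rates for independent layers appear in \cite{PC,CLM,ALA}. Layers whose signals cancel in the sum are treated in \cite{LL,LZZ}.

In practice, ties persist and come in bursts, and some pairs are far more persistent than others. Dependence of the edges on earlier time points is listed as an open direction in \cite{BC18}. The results we know are of three kinds. In \cite{BC20} the connectivity matrices form a dependent process, but the edges are conditionally independent, and the rate is polynomial. In \cite{JLY,ZWW} the dependence has a parametric form, autoregressive or Ising. Finally, the history of a pair can be treated as an edge label \cite{YP,XJL,ADL}. This gives sharp exponents, but all pairs in a block must then share one law, which has to be known or estimated. None of these covers an unspecified law on $\{0,1\}^T$ that changes from pair to pair. In that case there is no likelihood to estimate, and the entries of the sum can be heavy-tailed.

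\subsection{Contribution of our work}
We assume only that the dependence between layers inflates variances by at most a factor $\tau$.
\begin{itemize}
\item[(a)] We give a polynomial-time method whose error exponent is a Chernoff--Hellinger divergence divided by $\tau$ (Theorem \ref{main}). It uses neither $\tau$ nor the connectivity matrices, and $K$ may grow. For the class of \cite{BC18}, it replaces \eqref{old} by
\[
\sum_af_a\le\exp\Big\{-(1-o(1))\,\frac T\tau\,n_{\min}\,\alpha\,\big(1-\sqrt{1-\lambda}\big)^2\Big\}.
\]
For balanced communities, the power $5$ in the density condition becomes $2$.
\item[(b)] We show that the constant in the exponent is optimal for integer $\tau$ (Theorem \ref{lower}). The effective number of layers in the worst case is therefore $T/\tau$.
\item[(c)] We show that a new method is needed: the algorithm of \cite{BC18} can be inconsistent even when every two layers are independent (Proposition \ref{fail}).
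\end{itemize}

The main tool is an explicit pair of quadratic scores that takes the place of the likelihood ratio (Lemma \ref{score}). Tests between convex classes of laws are classical \cite{HS,Bir}. Catoni \cite{Cat} obtained exponential bounds from two moments, and products of scores with mean at most one are known as e-values \cite{VW}. Lower bounds on divergences between laws with given means and variances are proved in \cite{Nis,NS}, and Lemma \ref{score} is a constructive, multivariate dual of such bounds. We also borrow trimming \cite{FO}, projection of held-out rows \cite{McS}, greedy rounding and the two-stage scheme \cite{GMZZ}, medians of means \cite{LM}, and Lepski's selection rule \cite{Lep}.

\subsection{Structure of the paper}
Section \ref{sec:alg} contains the model and the algorithms. Section \ref{sec:theory} contains the results and their proofs, apart from one deterministic lemma proved in the Appendix. Section \ref{sec:end} lists what remains open.

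\section{Community Detection Algorithms}\label{sec:alg}
The data are symmetric adjacency matrices $\vA^{(1)},\dots,\vA^{(T)}\in\{0,1\}^{n\times n}$ with zero diagonal. Their sum is $\vA_0$.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$. The Euclidean, spectral and Frobenius norms are $\|\cdot\|_2$, $\|\cdot\|$ and $\|\cdot\|_F$, and $\preceq$ is the positive semidefinite order. Unless they are indices, $C$ and $c$ denote positive universal constants. For $s\in(0,1)$ and $u,w\ge0$ let
\[
h_s(u,w)=su+(1-s)w-u^sw^{1-s}\in[0,|u-w|].
\]
This is concave in $s$. For vectors, $h_s$ is summed over the coordinates. Let $\E_s$ denote expectation over $\theta\sim\mathrm{Beta}(s,1-s)$, so that $\E_s\theta=s$. We will use
\begin{equation}\label{beta}
u^sw^{1-s}=\E_s\Big(\frac\theta u+\frac{1-\theta}w\Big)^{-1},\qquad
h_s(u,w)=\E_s\frac{\theta(1-\theta)(u-w)^2}{(1-\theta)u+\theta w}.
\end{equation}
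The first identity is a classical beta integral. The second follows by subtracting it from $\E_s[\theta u+(1-\theta)w]$.

\subsection{Dynamic Stochastic Block Model with Dependent Layers}\label{sec:model}
Fix labels $z\in[K]^n$, $K\ge2$, with communities $\cC_a=\{i:z_i=a\}$ of sizes $n_a$. Fix symmetric matrices $\vB^{(t)}\in[0,1]^{K\times K}$ and put $\vB=\sum_t\vB^{(t)}$. If these objects are random, we condition on them. We assume that the \emph{histories} $(A^{(1)}_{ij},\dots,A^{(T)}_{ij})$, $i<j$, are independent of each other, and that
\[
\pr(A^{(t)}_{ij}=1)=B^{(t)}_{z_iz_j}.
\]
Each layer is thus an ordinary block model. The joint law within a history is unspecified and may depend on $(i,j)$.

The user divides the layers into groups $\cT_1,\dots,\cT_G$. The choice $G=1$ uses only $\vA_0$, as in \cite{BC18}, while $G=T$ keeps all layers separate. Define $X_{ij},\mu_{ab},\rho\in\R^G$ by
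\[
X_{ij}(g)=\sum_{t\in\cT_g}A^{(t)}_{ij},\qquad \mu_{ab}(g)=\sum_{t\in\cT_g}B^{(t)}_{ab},\qquad \rho_g=\max_{a,b}\mu_{ab}(g).
\]
We measure dependence by a number $\tau\in[1,T]$ such that
\begin{equation}\label{tau}
\Cov(X_{ij})\preceq\tau\Diag(\mu_{z_iz_j})\quad\text{for all }i<j.
\end{equation}
For $G=1$ this says $\Var(A_0)_{ij}\le\tau\,\E(A_0)_{ij}$. It holds for every grouping if the correlation matrix of each history has norm at most $\tau$. In particular one may take
\begin{itemize}
\item $\tau=1$ for pairwise uncorrelated layers;
\item $\tau\le(1+\varrho)/(1-\varrho)$ if the correlations at lag $k$ are at most $\varrho^k$ in absolute value, as for Markov edges;
\item $\tau=O(T^{1-\gamma})$ if they are $O(k^{-\gamma})$ with $0<\gamma<1$ (long memory);
\item $\tau=T$ with no assumption at all.
\end{itemize}

\subsection{Spectral Clustering for the Clipped Sum of Adjacency Matrices}
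The first algorithm produces initial labels on a set $\cN\subset[n]$. It takes as input a lower bound $n_0\le n_{\min}$. Put $R=71$, and let $C_*$ be the universal constant in \eqref{norm} below. In both algorithms ties are broken by a fixed rule, and the output is arbitrary if a step cannot be carried out.

\algobox{\textbf{Algorithm 1:} Spectral Clustering of the Clipped Sum\\
\textbf{Input:} $\vA_0$ restricted to $\cN$; $K$; $n_0$.\qquad\textbf{Output:} Labels $\tilde z$ on $\cN$.
\begin{enumerate}
\item Independently and uniformly, place each node in one of three sets $V_1,V_2,V_3$ and give it a colour in $[2R]$.
\item For each of these sets $V$ and each $\nu\in\{1,2,4,\dots\}$, form the matrix $(\min\{(A_0)_{ij},\nu\})_{i,j\in V}$. Set to zero its rows and columns of Euclidean norm above $10\nu$, and call the result $\vA_\nu$. Take the largest $\nu$ for which $\vA_\nu$ has $K$ eigenvalues of modulus at least $10C_*\nu$. Let the columns of $\hat\vU$ be orthonormal eigenvectors for its $K$ eigenvalues of largest modulus.
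\item For $i\ne j$, let $V$ be the first set containing neither node, and put
\[
Y_l=2R\sum_{k\in V\text{ of colour }l}\big((A_0)_{ik}-(A_0)_{jk}\big)\hat\vU_{k,*},\qquad
Q_{ij}=\operatorname*{median}_{l\in[R]}\langle Y_{2l-1},Y_{2l}\rangle .
\]
\item For each $\gamma$ among the values $Q_{ij}$, let $\Gamma^\gamma_{ij}=\mathbf 1\{Q_{ij}\le\gamma\}$ and $\Gamma^\gamma_{ii}=1$. The \emph{ball} of $i$ consists of the nodes whose row of $\Gamma^\gamma$ is within Hamming distance $n_0/4$ of row $i$. Repeat $K$ times: take the ball with most unassigned nodes, and make these nodes a cluster. Add any remaining nodes to the first cluster.
\item Among the partitions whose clusters all have at least $n_0/4$ nodes, return the one whose co-membership matrix differs from its own $\Gamma^\gamma$ in the fewest entries.
\end{enumerate}}

\subsection{Refinement by Quadratic Scores}
Fix $\eps\in(0,1)$ and put
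\[
M=2\lceil15/\eps\rceil,\qquad\delta=1/M,\qquad L=GM^8,\qquad\eta^2=512\,\delta^8/n_0 .
\]
Then $\eps/32\le\delta\le\eps/30$. Let $\tau'$ be a trial value of $\tau$. For $p,q\in(0,\infty)^G$ and $\theta\in(0,1)$ define $r_\theta=(1-\theta)p+\theta q$ and
\[
y_\theta=\frac{\theta(1-\theta)}{\tau'}\sum_g\frac{(p_g-q_g)^2}{r_{\theta,g}},\quad
w_{\theta,g}=\frac{p_g-q_g}{\tau'(1+y_\theta)r_{\theta,g}},\quad
\omega_\theta=(1-\theta)^2\tau'\sum_gw_{\theta,g}^2\,p_g .
\]
The score of $x\in\R^G$ against the mean $p$, in the direction of $q$, is the nonnegative quadratic polynomial
\begin{equation}\label{edef}
e_{s,p,q}(x)=\frac{\E_s\big[\theta\,\{1-(1-\theta)\langle w_\theta,x-r_\theta\rangle\}^2\big]}
{\E_s\big[\theta\,\{((1+y_\theta)^{-1}+\eta\sqrt{\omega_\theta})^2+\omega_\theta\}\big]} .
\end{equation}
Its strength will be measured by
\[
d_s(p,q)=(1-\delta)\frac{h_s(p,q)}{\tau'+2h_{1/2}(p,q)}-\frac{2\eta^2}\delta .
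\]

Algorithm 2 builds clusters $\hat\cC_c$ of sizes $\hat n_c$ and estimates $\check m_{ac}$ of $\mu_{ac}$. From these, with $\beta=32\tau'/(Ln_0)$, it computes coordinatewise
\begin{equation}\label{pdef}
\hat m_{ac}=\big(\sqrt{\check m_{ac}}+\sqrt\beta\big)^2,\qquad\xi=\eps\max_{a,c}\hat m_{ac},\qquad p_{ac}=\hat m_{ac}+\xi .
\end{equation}
For $a<b$ let $s_{ab}\in\{\delta,2\delta,\dots,1-\delta\}$ maximize $\sum_c\hat n_cd_s(p_{ac},p_{bc})$, and let $s_{ba}=1-s_{ab}$. Finally put
\begin{equation}\label{Edef}
\hat J(\tau')=\min_{a\ne b}\sum_c\hat n_c\,d_{s_{ab}}(p_{ac},p_{bc}),\qquad
\cE_{ab}(i)=\prod_c\prod_{j\in\hat\cC_c}e_{s_{ab},p_{ac},p_{bc}}(X_{ij}+\xi).
\end{equation}

\algobox{\textbf{Algorithm 2:} Refinement by Quadratic Scores\\
\textbf{Input:} $\vA^{(1)},\dots,\vA^{(T)}$; the groups; $K$; $n_0$; $\eps$.\qquad\textbf{Output:} Labels $\hat z$ on $[n]$.
\begin{enumerate}
\item Assign the nodes independently and uniformly to $M$ folds, arranged in a cycle. Carry out steps 2--5 for each fold $F$, writing $F'$ for the next fold.
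\item Run Algorithm 1 on $[n]\setminus F$ to get $\tilde z$. Put $\hat\cC_c=\{j\notin F\cup F':\tilde z_j=c\}$.
\item Cut $\{i\in F':\tilde z_i=a\}$, in increasing order, into batches of $L$ nodes, dropping the remainder. For each batch, average $X_{ij}(g)$ over $i$ in the batch and $j\in\hat\cC_c$. Let $\check m_{ac}(g)$ be the median of these averages.
\item For each power $\tau'$ of $1+\delta$ in $[1,2T]$, compute \eqref{pdef} and \eqref{Edef}, and give $i\in F$ the label $\arg\min_a\max_{b\ne a}\cE_{ab}(i)$.
\item For each integer $1\le u\le\min\{6\log n,\max_{\tau'}\hat J(\tau')\}$, let $\hat z^u$ be the labelling of $F$ given by the largest $\tau'$ with $\hat J(\tau')\ge u$. Put $N_u=nKe^{2-(1-\delta)u}$. Keep $\hat z^u$ for the largest $u$ such that, for all $u'\le u$, $\hat z^u$ and $\hat z^{u'}$ differ at no more than $2N_{u'}$ nodes.
\item Rename each label of each fold by the label of the first fold with which it shares most nodes in the initial labellings of step 2. Join the folds.
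\end{enumerate}}

For fixed $\eps$, the algorithms use a number of eigendecompositions, one-dimensional integrals and arithmetic operations that is polynomial in $n$ and $T$. The constants have not been optimized.

\section{Theoretical Justification}\label{sec:theory}

\subsection{Error Rate of the Labels $\hat z$ under Dependent Layers}
Let $\Err$ be the proportion of misclassified nodes under the best renaming of the labels, and let $f_a$ be the corresponding proportion within $\cC_a$. For $\eps\ge0$ define
\begin{equation}\label{Jdef}
J_\eps=\frac1\tau\,\min_{a\ne b}\ \sup_{0<s<1}\ \sum_{c\in[K]}n_c\,h_s(\mu_{ac}+\eps\rho,\ \mu_{bc}+\eps\rho).
\end{equation}
Here $\tau J_0$ is the Chernoff--Hellinger divergence of \cite{AS}, summed over the groups. By \eqref{beta}, $J_0/(1+\sqrt\eps)\le J_\eps\le J_0$ whenever $\mu_{ab}(g)\ge\sqrt\eps\rho_g$ for all $a,b,g$.

\begin{thm}\label{main}
Let $\{\vA^{(t)}\}_{t=1}^T$ follow the model of Section \ref{sec:model}, where
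\begin{itemize}
\item $\tau$ satisfies \eqref{tau} for the chosen $G$ groups;
\item every community has at least $n_0$ nodes, and $\kappa=n/n_0$;
\item $\alpha=\max_{a,b,t}B^{(t)}_{ab}$, and $\lambda\in(0,1]$ is such that all singular values of $\vB$ are at least $T\alpha\lambda$;
\item $\Lambda=(T/\tau)\,n_0\alpha\lambda^2$.
\end{itemize}
There are a universal constant $C_0$ and, for each $\eps\in(0,1)$, a constant $C_1=C_1(\eps)$ such that if
\begin{equation}\label{cond}
n\min\Big\{\frac{T\alpha}\tau,1\Big\}\ge C_0\Big(\frac\kappa\lambda\Big)^2
\qquad\text{and}\qquad\min\Big\{\Lambda,\frac{n_0}{\log n}\Big\}\ge C_1G,
\end{equation}
then the output of Algorithm 2 satisfies
\[
\sum_{a\in[K]}f_a\le e^{-(1-\eps)J_\eps}
\]
with probability at least $1-n^{-\eps/100}$. Moreover $\E\Err\le e^{-(1-\eps)J_\eps}+n^{-1-\eps/100}$, and $J_\eps\ge\Lambda/8$.
\end{thm}

\begin{cor}\label{cor}
Suppose in addition that $G=1$ and $\vB$ is positive definite, as it is in \cite{BC18}. Then the bounds of Theorem \ref{main} hold with $(1-\eps)J_\eps$ replaced by $(1-5\sqrt\eps)J^*$, where
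\[
J^*=\frac T\tau\,n_{\min}\,\alpha\,\big(1-\sqrt{1-\lambda}\big)^2 .
\]
\end{cor}

\begin{proof}
All numbers $B_{ac}+\eps\rho$ lie in $[0,U]$, where $U=(1+\eps)T\alpha$. On this interval $2h_{1/2}(u,w)\ge\varphi(|u-w|)$, where $\varphi(x)=(\sqrt U-\sqrt{U-x})^2$ is convex and increasing. Also $(B_{aa}-B_{ab})+(B_{bb}-B_{ab})\ge2T\alpha\lambda$. Taking $s=1/2$ and keeping $c\in\{a,b\}$ in \eqref{Jdef}, we get
\[
J_\eps\ge\frac{n_{\min}}\tau\varphi(T\alpha\lambda)
=\frac{(T/\tau)n_{\min}\alpha\lambda^2}{(\sqrt{1+\eps}+\sqrt{1+\eps-\lambda})^2}\ge\frac{J^*}{(1+2\sqrt\eps)^2}\ge(1-4\sqrt\eps)J^*.\qedhere
\]
\end{proof}

\begin{rem}
Take $\tau=G=1$ and $n_0=n_{\min}$. If the bound \eqref{old} tends to zero, then $(\kappa/\lambda)^2=o(\sqrt{Tn\alpha})$. This implies \eqref{cond} for large $n$ as long as $T\alpha=O(n)$. So Theorem \ref{main} covers the range in which \eqref{old} gives consistency, except when some pair is expected to be joined in many more than $n$ layers.
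\end{rem}

\begin{rem}
All labels are recovered, with the stated probability, once $(1-\eps)J_\eps>\log n$. For $\tau=1$ and connection probabilities of comparable size, this is the Chernoff--Hellinger condition known for independent edges \cite{AS,YP}. Here it needs only pairwise uncorrelated layers.
\end{rem}

\begin{rem}
For one network with equal communities, the first condition in \eqref{cond} reads $n\alpha\lambda^2\ge C_0K^2$. The condition in \cite{DHLSS}, where corrupted nodes are also allowed, has an extra factor $\log K$. For $\alpha,\lambda\le1/2$ and $K\le n^{1/2-c}$, the low-degree lower bound in \cite[Theorem 1.3]{CMSW} is evidence that the order $K^2$ cannot be lowered in polynomial time.
\end{rem}

\subsubsection{Proof of Theorem \ref{main}}
We assume \eqref{cond} throughout the proof. Its second part allows us to take $n$ and $\Lambda$ as large as we wish in terms of $\eps$. Put $\sigma=T\alpha\lambda$ and $v=\tau T\alpha$. Then $\Lambda=n_0\sigma^2/v$ and $\Var(A_0)_{ij}\le v$, and distinct rows of $\vB$ are at squared distance at least $2\sigma^2$. The first part of \eqref{cond} gives
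\begin{equation}\label{conseq}
\min\{\Lambda,n_0\}\ge C_0\kappa\ge C_0K,\qquad T\alpha\le\tau\Lambda,\qquad n(v+T^2\alpha^2)\le2n_0^2\sigma^2/C_0 .
\end{equation}
In particular $n_0\ge\sqrt n$. For $a\ne b$, let $J_{ab}$ be the value of \eqref{Jdef} before the minimum is taken, and put $\Delta_c=\mu_{ac}-\mu_{bc}$. Take $s=1/2$, then use the Cauchy--Schwarz inequality and $\sum_g\rho_g\le T\alpha$. Omitting groups with $\rho_g=0$, we obtain
\begin{equation}\label{Jlow}
J_{ab}\ge\frac1{16\tau}\sum_{c,g}\frac{n_c\Delta_c(g)^2}{\rho_g}\ge\frac{2n_0\sigma^2}{16\tau T\alpha}=\frac\Lambda8\ge3\kappa .
\end{equation}
We will twice use the following bound. If $S$ counts the occurrences among at most $n$ independent events, each of probability at most $\pi$, then
\begin{equation}\label{binom}
\pr(S\ge x)\le(en\pi/x)^{\lceil x\rceil}\qquad(x>0).
\end{equation}

The proof rests on the next three results.

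\begin{lem}\label{score}
Let $s\in(0,1)$ and $p,q\in(0,\infty)^G$.
\begin{itemize}
\item[(a)] If $\Cov(X)\preceq\tau'\Diag(p)$ and $\sum_g(\E X_g-p_g)^2/(\tau'p_g)\le\eta^2$, then $\E\,e_{s,p,q}(X)\le1$.
\item[(b)] For every $x\in\R^G$ we have $e_{s,p,q}(x)^s\,e_{1-s,q,p}(x)^{1-s}\ge\exp d_s(p,q)$.
\end{itemize}
\end{lem}

\begin{thm}\label{init}
Let $\cN$ be a fixed set containing at least $n_0/2$ nodes of each community. With probability at least $1-4n^{-2}$, Algorithm 1 misclassifies at most $n\Lambda^{-3}$ nodes of $\cN$.
\end{thm}

\begin{lem}\label{plug}
For each fold $F$ there is an event $\cA_F$ of probability at least $1-6n^{-2}$, determined by the randomization and the pairs with no endpoint in $F$, on which the following hold after renaming the labels of $\tilde z$.
\begin{itemize}
\item[(a)] Every fold has between $0.9\delta n_a$ and $1.1\delta n_a$ nodes of each $\cC_a$, and $\tilde z$ has at most $n\Lambda^{-3}$ errors.
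\item[(b)] If $\tau'\ge\tau$, $i\in F\cap\cC_a$ and $b\ne a$, then $\cE_{ab}(i)$ has expectation at most $1$ over the pairs that contain $i$.
\item[(c)] If $\tau\le\tau'\le(1+\delta)\tau$, then $\hat J(\tau')\ge\min\{(1-13\delta)J_\eps,\,6\log n\}$.
\end{itemize}
\end{lem}

\begin{proof}[Proof of Theorem \ref{main}]
Fix a fold $F$. Condition on the randomization and on the pairs with no endpoint in $F$, and suppose that $\cA_F$ holds. Let $u^*$ be the integer part of the minimum in Lemma \ref{plug}(c). For $u\le u^*$, the value $\tau'$ that defines $\hat z^u$ is at least $\tau$.

Multiplying Lemma \ref{score}(b) over $j$ gives $\cE_{ab}(i)^{s_{ab}}\cE_{ba}(i)^{1-s_{ab}}\ge e^{u}$. So if $z_i=a$ and $\hat z^u_i=b\ne a$, the rule in step 4 forces
\[
\max_{b'\ne a}\cE_{ab'}(i)\ge\max\{\cE_{ab}(i),\cE_{ba}(i)\}\ge e^u .
\]
By Lemma \ref{plug}(b) and Markov's inequality, $i$ is misclassified with probability at most $Ke^{-u}$. These events are independent over $i\in F$, since they involve disjoint sets of pairs.

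Say that level $u\le u^*$ \emph{fails} if $\hat z^u$ has at least $N_u$ errors. By \eqref{binom},
\begin{equation}\label{level}
\pr(\text{level $u$ fails})\le\exp\{-(1+\delta u)\lceil N_u\rceil\}\le\frac{n^{-\delta/2}}{\max\{1,N_u\}} .
\end{equation}
For the last step, use $e^{-\delta u}\le n^{-\delta/2}$ if $u\ge\frac12\log n$, and $N_u\ge\sqrt n$ otherwise.

If none of the levels $1,\dots,u$ fails, then $u$ passes the test in step 5. The selected level is then at least $u$, so the selected labelling has at most $2N_u+N_u$ errors. Hence $F$ has at most $3N_{u^*}$ errors if no level fails. It has at most $3N_{u-1}\le3eN_u$ errors if $u$ is the first level to fail; for $u=1$ this holds because $N_0\ge n$. By \eqref{level}, some level fails with probability at most $6n^{-\delta/2}\log n$, and the expected number of errors in $F$ is at most $3N_{u^*}+18en^{-\delta/2}\log n$.

On $\bigcap_F\cA_F$ step 6 aligns the folds correctly, by Lemma \ref{plug}(a) and $n\Lambda^{-3}\le n_0\Lambda^{-2}$. If $u^*=\lfloor6\log n\rfloor$, then $3MN_{u^*}\le n^{-2}$. Otherwise, since $K\le\kappa\le J_\eps$ and $J_\eps$ is large,
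\[
\frac{3MN_{u^*}}{n_0}\le3e^3M\kappa K\,e^{-(1-14\delta)J_\eps}\le e^{-(1-\eps)J_\eps}.
\]
The total number of errors is an integer, and it is at least $n_0\sum_af_a$. Both bounds now follow by summing over the $M$ folds, since $\delta/2\ge\eps/64$.
\end{proof}

\subsubsection{Proof of Lemma \ref{score}}
\begin{proof}
We drop the subscript $\theta$. Put
\[
\phi=1-(1-\theta)\langle w,x-r\rangle,\qquad\phi'=1+\theta\langle w,x-r\rangle,\qquad\omega'=\theta^2\tau'\sum_gw_g^2q_g .
\]

(a) Since $p-r=\theta(p-q)$, the value of $\phi$ at $x=p$ is $1-y/(1+y)=(1+y)^{-1}$. The assumptions give $\Var\phi(X)\le\omega$ and, by Cauchy--Schwarz, $|\E\phi(X)-(1+y)^{-1}|\le\eta\sqrt\omega$. So the expectation of the numerator of \eqref{edef} is at most its denominator.

(b) Let $\Phi=s^{-1}\E_s[\theta\phi^2]$ and $\Phi'=(1-s)^{-1}\E_s[(1-\theta)\phi'^2]$. Then $e_{s,p,q}(x)=\Phi/D$ and, after the substitution $\theta\mapsto1-\theta$, $e_{1-s,q,p}(x)=\Phi'/D'$, where
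\begin{align*}
sD&=\E_s\big[\theta\{((1+y)^{-1}+\eta\sqrt\omega)^2+\omega\}\big],\\
(1-s)D'&=\E_s\big[(1-\theta)\{((1+y)^{-1}+\eta\sqrt{\omega'})^2+\omega'\}\big].
\end{align*}
We bound the numerators first. Since $\theta\phi+(1-\theta)\phi'=1$, Cauchy--Schwarz gives, for all $u,u'>0$,
\[
u\theta\phi^2+u'(1-\theta)\phi'^2\ge\Big(\frac\theta u+\frac{1-\theta}{u'}\Big)^{-1}.
\]
Applying $\E_s$ and \eqref{beta}, we get $su\Phi+(1-s)u'\Phi'\ge u^su'^{1-s}$. This forces $\Phi,\Phi'>0$. The choice $u=1/\Phi$, $u'=1/\Phi'$ then gives $\Phi^s\Phi'^{1-s}\ge1$.

For the denominators, note that
\[
\bar\omega:=\theta\omega+(1-\theta)\omega'=\theta(1-\theta)\tau'\sum_gw_g^2r_g=\frac y{(1+y)^2},
\]
and that $\theta\sqrt\omega+(1-\theta)\sqrt{\omega'}\le\sqrt{\bar\omega}$. Expanding the squares and using $2\eta\sqrt{\bar\omega}\le\delta\bar\omega+\eta^2/\delta$,
\[
sD+(1-s)D'\le\E_s\Big[\frac1{1+y}+2\eta\sqrt{\bar\omega}+\eta^2\bar\omega\Big]
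\le1-(1-\delta)\,\E_s\frac y{1+y}+\frac{2\eta^2}\delta .
\]
By \eqref{beta}, $\E_sy=h_s(p,q)/\tau'$. Also $y\le2h_{1/2}(p,q)/\tau'$ for every $\theta$, because $p_g/\theta+q_g/(1-\theta)\ge(\sqrt{p_g}+\sqrt{q_g})^2$. Therefore
\[
D^sD'^{1-s}\le sD+(1-s)D'\le1-d_s(p,q)\le e^{-d_s(p,q)} .\qedhere
\]
\end{proof}

\subsubsection{Spectral estimates}
We use two results of Benaych-Georges, Bordenave and Knowles \cite{BBK}. The nonbacktracking matrix of a real symmetric $n\times n$ matrix $\vH$ is indexed by ordered pairs, and its entry at $((i,j),(k,l))$ is $H_{kl}\mathbf 1\{j=k,\,i\ne l\}$. Let $\varrho(\vH)$ be its spectral radius.
\begin{itemize}
\item[(i)] (\cite[Theorem 2.5]{BBK}, with their $q=2$ and $\kappa=1$.) Let the entries $H_{ij}$, $i\le j$, be independent and centred, with $\E H_{ij}^2\le1/n$ and $|H_{ij}|\le1/2$. If $n\ge2^{13}$ and $x\ge1$, then $\pr(\varrho(\vH)\ge x)\le Cn^{3-c\log x}$.
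\item[(ii)] (\cite[Lemma 4.1]{BBK}.) Suppose $x^2\ne H_{ij}^2$ for all $i,j$. Then $x$ is an eigenvalue of the nonbacktracking matrix if and only if the following matrix is singular:
\[
\vI+\Diag\Big(\sum_k\frac{H_{ik}^2}{x^2-H_{ik}^2}\Big)-\Big(\frac{xH_{ij}}{x^2-H_{ij}^2}\Big)_{i,j}.
\]
\end{itemize}

\begin{lem}\label{spec}
Let $V$ be a fixed set containing at least $n_0/7$ nodes of each community. With probability at least $1-n^{-8}$, the matrix $\hat\vU$ of step 2 of Algorithm 1 satisfies $\|\hat\vU^Tx\|_2^2\ge\|x\|_2^2/2$ for every $x\in\R^V$ that is constant on communities.
\end{lem}

\begin{proof}
Let $\nu_0$ be the smallest power of two with $\nu_0^2\ge n(v+T^2\alpha^2)$. Then $\E(A_0)_{ij}^2\le\nu_0^2/n$, and $1\le\nu_0\le3n_0\sigma/\sqrt{C_0}$ by \eqref{conseq}. Fix $\nu\ge\nu_0$. Let $\vW$ be the clipped matrix before any rows are set to zero, and let $S$ be the set of rows that are kept.

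The matrix $\vH=(\vW-\E\vW)/(2\nu)$, padded with zeros to size $n$, satisfies (i). So there is a universal $x_0\ge2$ such that $\varrho(\vH)<x_0$ with probability at least $1-n^{-10}$. We then argue as in \cite[Proposition 4.2]{BBK}. The matrix in (ii) is nonsingular for $x\ge x_0$ and tends to $\vI$ as $x\to\infty$, so it is positive definite at $x_0$. Multiply it by $x_0$ and write
\[
\frac{x_0^2H_{ij}}{x_0^2-H_{ij}^2}=H_{ij}+\frac{H_{ij}^3}{x_0^2-H_{ij}^2}.
\]
Bounding the matrix of cubic terms by the diagonal matrix of its absolute row sums, we get
\[
\vH\preceq x_0\vI+\Diag\Big(\sum_k\frac{H_{ik}^2}{x_0-|H_{ik}|}\Big)\preceq x_0\vI+\Diag\big(\|\vH_{i,*}\|_2^2\big).
\]
The same holds for $-\vH$. The rows of $\E\vW$ have norm at most $\nu$, so $\|\vH_{i,*}\|_2^2\le(11/2)^2<31$ for $i\in S$. Hence $\|\vH_{S,S}\|\le x_0+31$.

Let $P_{ij}=B_{z_iz_j}$, and let $\vP_S$ be $(P_{ij})_{i,j\in V}$ with the rows and columns outside $S$ set to zero. For $i\ne j$ we have $0\le P_{ij}-\E W_{ij}\le\E(A_0)_{ij}^2/\nu\le\nu/n$, and $P_{ii}\le\nu$. Therefore
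\begin{equation}\label{norm}
\|\vA_\nu-\vP_S\|\le C_*\nu,\qquad C_*:=2x_0+64 .
\end{equation}

Next, $\sum_{i\in\cC_a\cap V}\|\vW_{i,*}\|_2^2/\nu^2$ is a sum of independent variables in $[0,2]$, with mean at most $|\cC_a\cap V|$. By Chernoff's bound it is at most $2|\cC_a\cap V|$ for all $a$, with probability at least $1-Ke^{-cn_0}$. In that case $S$ contains at least $98\%$ of each $\cC_a\cap V$.

By Markov's inequality, $\|\vA_0\|_F\le n^5\nu_0$ with probability at least $1-n^{-9}$, and then no $\nu>n^5\nu_0$ can be selected. A union bound gives the conclusions above for all $O(\log n)$ values of $\nu$ in $[\nu_0,n^5\nu_0]$.

At $\nu_0$, the $K$th singular value of $\vP_S$ is at least $n_0\sigma/8\ge11C_*\nu_0$ if $C_0$ is large. By \eqref{norm}, $\nu_0$ passes the test in step 2, so the selected $\nu$ is at least $\nu_0$. For the selected $\nu$, let $\Pi$ project onto the $K$-dimensional column space of $\vP_S$. The eigenvalue equation and \eqref{norm} give $\|(\vI-\Pi)\hat\vU\|\le1/10$. The two subspaces have equal dimension, so $\|\hat\vU^Tx'\|_2^2\ge0.99\|x'\|_2^2$ for all $x'$ in the range of $\Pi$. Take for $x'$ the vector $x$ set to zero outside $S$. The rows of $\hat\vU$ outside $S$ vanish, so $\hat\vU^Tx=\hat\vU^Tx'$. Since $\|x'\|_2^2\ge0.98\|x\|_2^2$, the lemma follows.
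\end{proof}

\subsubsection{Proof of Theorem \ref{init}}
The following deterministic statement about steps 4 and 5 is proved in the Appendix.

\begin{lem}\label{round}
Let $\cN$ contain at least $n_0/2$ nodes of each community. Suppose that, for some real $\gamma^*$, the matrix $\Gamma^{\gamma^*}$ differs from $(\mathbf 1\{z_i=z_j\})$ in at most $D$ entries, where $272\kappa D/n_0<n_0/4$. Then Algorithm 1 misclassifies at most $272\kappa D/n_0$ nodes.
\end{lem}

\begin{proof}[Proof of Theorem \ref{init}]
With probability at least $1-3Ke^{-cn_0}$, each of $V_1,V_2,V_3$ has at least $n_0/7$ nodes of every community. Fix one of them, $V$. Condition on the pairs inside $V$, and suppose that the conclusion of Lemma \ref{spec} holds.

\emph{Means.} For $a\ne b$ put $x=(B_{az_k}-B_{bz_k})_{k\in V}$ and $y=\hat\vU^Tx$. Then
\[
\|y\|_2^2\ge\tfrac12\|x\|_2^2\ge n_0\sigma^2/7=\Lambda v/7,\qquad\|x\|_\infty^2\le14\|y\|_2^2/n_0 .
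\]
Given the colours, the mean of $Y_l$ for a pair with labels $(a,b)$ is $y_l=2R\sum_k\chi_kx_k\hat\vU_{k,*}$, where $\chi_k$ indicates that $k$ has colour $l$. Averaging over the colours,
\[
\E\|y_l-y\|_2^2\le2RK\|x\|_\infty^2\le28R\|y\|_2^2/C_0\le(\|y\|_2/20)^2 .
\]
As a function of the independent variables $\chi_k$, the norm $\|y_l-y\|_2$ is convex and $2R\|x\|_\infty$-Lipschitz. A convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ \cite[Theorem 6.10]{BLM}. So $\|y_l-y\|_2\le\|y\|_2/10$ for all $a,b,l$, with probability at least $1-2RK^2e^{-cn_0}$. Condition on such colours.

\emph{One pair.} For $i,j\notin V$ the vectors $Y_l$ are now independent, with covariance at most $8R^2v\,\vI$. If $z_i\ne z_j$, then $\langle Y_{2l-1},Y_{2l}\rangle$ has mean at least $0.79\|y\|_2^2$ and variance at most $C(v\|y\|_2^2+Kv^2)$. If $z_i=z_j$, it has mean zero and variance at most $CKv^2$. Put $\gamma^*=\Lambda v/14\le\|y\|_2^2/2$. By Chebyshev's inequality, each inner product falls on the wrong side of $\gamma^*$ with probability at most $C(\Lambda^{-1}+K\Lambda^{-2})\le C/\Lambda$. So the median of $71$ of them falls on the wrong side with probability at most $2^{71}(C/\Lambda)^{36}\le\Lambda^{-35}/e$.

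\emph{All pairs.} The pairs that use $V$ split into at most $n$ matchings, and within a matching the $Q_{ij}$ are independent. By \eqref{binom}, a matching has $n\Lambda^{-5}$ or more wrong pairs with probability at most
\[
(\Lambda^5)^{-6\lceil n/\Lambda^5\rceil}\le n^{-3}.
\]
To see the last inequality, treat $\Lambda^5\ge\sqrt n$ and $\Lambda^5<\sqrt n$ separately. Take a union bound over the matchings and the three sets. With probability at least $1-4n^{-2}$, Lemma \ref{round} applies with $D=6n^2\Lambda^{-5}$, because
\[
272\kappa D/n_0=1632\,n\kappa^2\Lambda^{-5}\le n\Lambda^{-3}<n_0/4 .\qedhere
\]
\end{proof}

\subsubsection{Proof of Lemma \ref{plug}}
\begin{proof}
Part (a) holds with probability at least $1-5n^{-2}$, by Chernoff's bound and Theorem \ref{init}. Since $n\Lambda^{-3}\le n_0\Lambda^{-2}/C_0$, it implies that $\hat n_c\ge(1-3\delta)n_c\ge n_0/2$, and that at most a fraction $\Lambda^{-2}$ of $\hat\cC_c$ lies outside $\cC_c$. Put
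\[
m_{ac}=\frac1{\hat n_c}\sum_{j\in\hat\cC_c}\mu_{az_j},\qquad\text{so that}\qquad|m_{ac}(g)-\mu_{ac}(g)|\le\Lambda^{-2}\rho_g .
\]

\emph{The medians.} Fix folds as in (a), and let $\tilde z$ be for the moment a \emph{nonrandom} labelling with at most $n\Lambda^{-3}$ errors. Label $a$ has $N\ge\delta n_0/(2L)=\delta^9n_0/(2G)$ batches. As $\Lambda\ge C_1G$, at most $N/8$ of them contain a node outside $\cC_a$. The averages of the other batches are independent, with mean $m_{ac}(g)$ and variance at most $2\tau m_{ac}(g)/(Ln_0)$. Each lies within $(32\tau m_{ac}(g)/(Ln_0))^{1/2}$ of its mean with probability at least $15/16$. By Hoeffding's inequality, fewer than $N/4$ of them violate this, except with probability $e^{-N/15}$. The median then lies in the same interval.

The number of such labellings is at most $(eK\Lambda^3)^{n\Lambda^{-3}}\le\exp(5n_0\Lambda^{-2}\log\Lambda)$. By \eqref{cond}, a union bound over the labellings and over $a,c,g$ has total probability at most
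\[
GK^2\exp\{5n_0\Lambda^{-2}\log\Lambda-\delta^9n_0/(30G)\}\le n^{-2}.
\]
So the conclusion also holds for the random $\tilde z$. This event and (a) define $\cA_F$. On $\cA_F$, for all $\tau'\ge\tau$, we have $|\sqrt{\check m_{ac}}-\sqrt{m_{ac}}|\le\sqrt\beta$ in every coordinate, and hence
\begin{equation}\label{ucb}
\sqrt{m_{ac}}\le\sqrt{\hat m_{ac}}\le\sqrt{m_{ac}}+2\sqrt\beta,\qquad\xi\ge\eps\rho/2 .
\end{equation}

\emph{Part (b).} Let $X=X_{ij}+\xi$, where $j$ is uniform on $\hat\cC_c$. Then $\E X=m_{ac}+\xi$. By \eqref{ucb}, $(\hat m_{ac}-m_{ac})^2\le16\beta\hat m_{ac}$ coordinatewise, so
\[
\sum_g\frac{(\E X_g-p_{ac}(g))^2}{\tau'p_{ac}(g)}\le\frac{16G\beta}{\tau'}=\eta^2 .
\]
The covariance of $\mu_{az_j}$ over $j$ is at most $G\Lambda^{-2}\Diag(\rho_g^2)$. Since $\rho_g\le T\alpha\le\tau\Lambda$ and $G/\Lambda\le\eps/2$, this is at most $\tau\Diag(\xi)$. With \eqref{tau}, the law of total covariance gives
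\[
\Cov(X)\preceq\tau\Diag(m_{ac}+\xi)\preceq\tau'\Diag(p_{ac}).
\]
By Lemma \ref{score}(a), the numbers $\E\,e_{s_{ab},p_{ac},p_{bc}}(X_{ij}+\xi)$, $j\in\hat\cC_c$, have arithmetic mean at most $1$. So their product is at most $1$. The factors of $\cE_{ab}(i)$ are independent, and (b) follows.

\emph{Part (c).} Fix $a\ne b$ and put $p^*_{ac}=\mu_{ac}+\eps\rho$. Now $nG\beta/\tau\le64\delta^8\kappa$. The function $s\mapsto\tau^{-1}\sum_cn_ch_s(p^*_{ac},p^*_{bc})$ is concave and nonnegative. So it is at least $(1-2\delta)J_{ab}$ at some $s\in\{\delta,\dots,1-\delta\}$, which we fix.

Call $g$ \emph{heavy} if $\beta\le\delta^6\rho_g$. Since $h_s(u,w)\le|u-w|$, the other groups contribute at most $nG\beta/(\delta^6\tau)\le64\delta^2\kappa\le\delta J_{ab}$ to that function. Define a seminorm by
\[
\|x\|_*^2=\frac1\tau\sum_c\sum_{g\text{ heavy}}n_c\,x_c(g)^2\;\E_s\frac{\theta(1-\theta)}{(1-\theta)p^*_{ac}(g)+\theta p^*_{bc}(g)} .
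\]
By \eqref{beta}, $(1-3\delta)J_{ab}\le\|\Delta\|_*^2\le J_{ab}$.

For heavy $g$ and all $a',c$, \eqref{ucb} gives $0\le\hat m_{a'c}(g)-m_{a'c}(g)\le5\sqrt{\beta\rho_g}\le5\delta^3\rho_g$. This has two consequences. First,
\begin{equation}\label{ratio}
p_{a'c}(g)\le p^*_{a'c}(g)+11\delta^3\rho_g\le(1+\delta)p^*_{a'c}(g).
\end{equation}
Second, $p_{ac}-p_{bc}=\Delta_c+\zeta_c$, where $|\zeta_c(g)|\le5\sqrt{\beta\rho_g}+2\Lambda^{-2}\max_{c'}|\Delta_{c'}(g)|$. The expectation in the definition of $\|\cdot\|_*$ is at most $1/(4\eps\rho_g)$. Using \eqref{Jlow}, we get
\[
\|\zeta\|_*^2\le\frac1{4\eps}\big(3200\,\delta^8\kappa+128\,\Lambda^{-4}\kappa J_{ab}\big)\le\delta^2J_{ab},
\]
and so $\|\Delta+\zeta\|_*^2\ge(1-5\delta)J_{ab}$. By \eqref{beta} and \eqref{ratio},
\[
\frac1{\tau'}\sum_c\hat n_ch_s(p_{ac},p_{bc})\ge\frac{1-3\delta}{(1+\delta)^2}\|\Delta+\zeta\|_*^2\ge(1-10\delta)J_{ab}.
\]

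The terms $2\eta^2/\delta$ in $\sum_c\hat n_cd_s$ add up to at most $1024\,\delta^7\kappa\le\delta\min\{J_{ab},n_0/30\}$. If $2h_{1/2}(p_{ac},p_{bc})\le\delta\tau'$ for every $c$, it follows that $\sum_c\hat n_cd_s(p_{ac},p_{bc})\ge(1-13\delta)J_{ab}$. Otherwise use $s=1/2$, which is on the grid because $M$ is even. A single $c$ that violates the inequality gives
\[
\sum_c\hat n_cd_{1/2}(p_{ac},p_{bc})\ge\frac{n_0}2\cdot\frac{(1-\delta)\delta}{2(1+\delta)}-\frac{\delta n_0}{30}\ge\frac{\delta n_0}6\ge6\log n .\qedhere
\]
\end{proof}

\subsection{Optimality of the Exponent}
The next theorem shows that repeating each layer $\tau$ times is a least favourable dependence. Its proof uses the usual reduction to a single node \cite{ZZ} and exponential tilting.

\begin{thm}\label{lower}
Let $\eps\in(0,1/10)$, and suppose that
\begin{itemize}
\item $\vB^{(t)}$ is constant on each group, and the integer $\tau$ divides the size of each group;
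\item each group consists of runs of $\tau$ identical layers, and different runs are independent;
\item $\alpha\le\eps$, and $n_0$ and $J_0$ are large enough in terms of $\eps$.
\end{itemize}
Then \eqref{tau} holds. For every estimator, even one that knows the matrices $\vB^{(t)}$ and the dependence, there is a labelling that differs from $z$ at no more than $\eps n_0$ nodes and under which
\[
\E\Err\ge\kappa^{-1}e^{-(1+7\eps)J_0}.
\]
\end{thm}

\begin{rem}
Under \eqref{cond} we have $\kappa\le J_0$, so the factor $\kappa^{-1}$ does not affect the exponent. Thus Theorem \ref{main} is sharp for every family $(\mu_{ab})$ of this kind with comparable entries within each group, throughout the range $J_0\le\log n$. Corollary \ref{cor} is sharp in the same range for every $\lambda\in(0,1]$. Indeed $J_0=J^*$ for equal communities with probability $\alpha$ within and $\alpha(1-\lambda)$ between them.
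\end{rem}

\begin{proof}[Proof of Theorem \ref{lower}]
The coordinates $X_{ij}(g)/\tau$ are independent binomial variables, which gives \eqref{tau}.

Let $(a,b)$ attain the minimum in $J_0$. Choose $I\subset\cC_a$ of size $k=\lfloor\eps n_0\rfloor$, and give its nodes independent uniform labels in $\{a,b\}$. Between two labellings of this family, the best renaming is the identity. Replacing an estimator by the nearest member of the family at most doubles its error. Now test each $i\in I$ with all other labels revealed. Extra independent observations can only help this test, so we may pad each community $c$ to $n_c+k\le(1+\eps)n_c$ nodes other than $i$. The Bayes risk is therefore at least
\[
\frac k{4n}\sum_x\min\{P_a(x),P_b(x)\}.
\]
Here $P_a$ and $P_b$ are products of Bernoulli laws. For each $(c,g)$ they have $(n_c+k)|\cT_g|/\tau$ coordinates, with parameters $u=B^{(t)}_{ac}$ and $w=B^{(t)}_{bc}$ respectively, $t\in\cT_g$.

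Let $\psi(s)=-\log\sum_xP_a^sP_b^{1-s}$, which is concave and nonnegative on $(0,1)$. By \eqref{beta}, $h_s(1-u,1-w)\le\frac\alpha{1-\alpha}h_s(u,w)$. So one coordinate contributes
\[
-\log\{1-h_s(u,w)-h_s(1-u,1-w)\}\le\frac{h_s(u,w)}{1-2\alpha}
\]
to $\psi(s)$, and $\psi(s)\le\frac{1+\eps}{1-2\eps}J_0$.

Let $s$ maximize $\psi$ on $[\eps,1-\eps]$. Let $\tilde\E$ denote expectation under the law proportional to $P_a^sP_b^{1-s}$. Put $\ell=\log(P_a/P_b)$ and $\varphi(x)=\max\{sx,-(1-s)x\}$, a $1$-Lipschitz function. By Jensen's inequality,
\[
\sum_x\min\{P_a,P_b\}=e^{-\psi(s)}\,\tilde\E e^{-\varphi(\ell)}\ge\exp\Big\{-\psi(s)-\varphi(\tilde\E\ell)-\big(\widetilde{\Var}\,\ell\big)^{1/2}\Big\}.
\]
We have $\tilde\E\ell=-\psi'(s)$, which vanishes if $s$ is an interior point. If $s=\eps$, concavity and nonnegativity give $0\le-\psi'(s)\le\psi(s)/(1-\eps)$. The case $s=1-\eps$ is symmetric. In all cases $\varphi(\tilde\E\ell)\le\eps\psi(s)/(1-\eps)$.

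A coordinate with $uw=0$ is constant under the tilted law. Any other coordinate contributes at most $Cu^sw^{1-s}\log^2(u/w)\le C\eps^{-2}h_{1/2}(u,w)$ to the variance. So the variance is at most $C\eps^{-2}J_0$. Since $\frac{1+\eps}{(1-2\eps)(1-\eps)}\le1+6\eps$, the Bayes risk is at least
\[
\frac\eps{8\kappa}\exp\big\{-(1+6\eps)J_0-C\eps^{-1}\sqrt{J_0}\big\}.
\]
This proves the theorem for large $J_0$.
\end{proof}

\subsection{Inconsistency of Spectral Clustering of the Trimmed Sum}
The algorithm of \cite{BC18} deletes the nodes whose row sum in $\vA_0$ exceeds $e\bar D^{5/4}$, where $\bar D$ is the average row sum. It then applies approximate $K$-means to the eigenvectors for the $K$ eigenvalues of largest modulus.

\begin{prop}\label{fail}
Take two communities of size $n/2$ and $T=n$ layers, with edge probability $\alpha=n^{-3/2}$ within and $\alpha/2$ between the communities. There is a model as in Section \ref{sec:model}, with pairwise independent layers, for which the following holds. With probability bounded away from zero as $n\to\infty$, the algorithm of \cite{BC18} with any approximation factor at most $3/2$ misclassifies at least $n/4$ nodes.
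\end{prop}

In this model $\tau=1$ and $J^*\asymp\sqrt n$, so Algorithm 2 recovers all labels with probability tending to one.

\begin{proof}
Put $d=\sqrt n$ and $k=\lceil100d\rceil$. For a pair with edge probability $p$, draw $X\in\{0,1,k\}$ with
\[
\pr(X=k)=\frac{T(T-1)p^2}{k(k-1)}\asymp n^{-2},\qquad\pr(X=1)=Tp-k\,\pr(X=k),
\]
and place the edge in $X$ layers chosen uniformly at random. Then $\E X=Tp$ and $\E X(X-1)=T(T-1)p^2$. So the layers have the right marginal laws and are pairwise independent.

With probability bounded away from zero, exactly one pair $\{i,j\}$ has $X=k$, and the remaining entries of $\vA_0$ have all row sums in $[d/2,2d]$. On this event no node is deleted, for large $n$, and $\|\vA_0-k(e_ie_j^T+e_je_i^T)\|\le2d$. The two leading eigenvalues have modulus at least $98d$. So the principal angles between their eigenspace and the span of $e_i,e_j$ have sines at most $1/49$. After a rotation, the matrix of eigenvectors is within Frobenius distance $0.05$ of $[e_i,e_j]$.

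For a fixed partition, the square root of the $K$-means cost is $1$-Lipschitz in the Frobenius norm. Isolating $i$ therefore costs at most $1.05^2$. A partition with both parts of size at least $n/4$ costs at least $(\sqrt{2-8/n}-0.05)^2$, which exceeds $1.5\cdot1.05^2$. So one of the returned clusters has fewer than $n/4$ nodes.
\end{proof}

\section{Conclusion and Future Works}\label{sec:end}
We have shown that common communities can be recovered at an exponential rate under a bound on the correlations between layers alone. In the worst case, variance inflation by a factor $\tau$ divides the exponent by $\tau$. This exponent is attained in polynomial time without knowledge of $\tau$ or of the form of the dependence.

\subsection{Future Works}
The optimality proved here is a worst-case statement. When all pairs in a block share a known law, a larger exponent may be attainable \cite{ADL}. The lower bound is for integer $\tau$, and we have not determined the best value of $C_0$. The method needs a lower bound on the community sizes and a nonsingular sum $\vB$. Natural next steps are degree correction, layers whose signals cancel, and dependence between different node pairs.

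\section*{Appendix}
\begin{proof}[Proof of Lemma \ref{round}]
Some $Q_{ij}$ is at most $\gamma^*$, so $\Gamma^{\gamma^*}$ is among the matrices examined in step 4.

\emph{The partition at $\gamma^*$.} Call a node \emph{good} if its row of $\Gamma^{\gamma^*}$ has at most $n_0/8$ wrong entries, and \emph{bad} otherwise. The number $N$ of bad nodes is at most $8D/n_0\le n_0/100$. Good nodes of one community are within distance $n_0/4$ of each other. Good nodes of different communities are at distance at least $3n_0/4$. So a ball contains good nodes of at most one community, and the ball of a good node contains all good nodes of its community.

We claim that each round takes good nodes from a new community, and leaves at most as many of them unassigned as it takes bad nodes. Suppose this holds for the earlier rounds. An untouched community offers a ball with at least $n_0/2-N>2N$ unassigned nodes. A ball with no good node of an untouched community has at most $2N$ unassigned nodes. So the chosen ball meets the good nodes of an untouched community. By maximality, it has at least as many unassigned nodes as that community has good nodes. This proves the claim.

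The resulting partition thus has at most $2N$ errors, and its clusters have at least $n_0/4$ nodes. Its co-membership matrix differs from $\Gamma^{\gamma^*}$ in at most $D+4Nn\le33\kappa D$ entries.

\emph{The selected partition.} Let $\gamma$ be the value selected in step 5. Its partition also has clusters of size at least $n_0/4$, and differs from $\Gamma^\gamma$ in at most $33\kappa D$ entries. The matrices $\Gamma^\gamma$ increase with $\gamma$. So if $\gamma\ge\gamma^*$, at most $34\kappa D$ ordered pairs are together in the true partition and apart in the selected one. If $\gamma\le\gamma^*$, the same holds with the two partitions exchanged.

In either case, call \emph{first} the partition in which these pairs are together. Map each of its parts to the part of the second partition that meets it most. A node that is not in the image of its own part is separated from at least half of that part, hence from at least $n_0/8$ nodes. So there are at most $272\kappa D/n_0<n_0/4$ such nodes. A part of the second partition missed by the map would consist entirely of such nodes, which is impossible. The map is therefore a bijection, and these nodes are the only errors.
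\end{proof}

\end{document}
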